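# Classification Using Partial Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine receives $n$ functions and has to name, in the limit, one number in $\{0,\dots,n\}$ that is *not* the number of them lying in a set $\mathcal A$. We show that, if arbitrary oracles and query languages are allowed, this is exactly as hard as classifying $\mathcal A$. It takes the same number of quantifier blocks and the same number of mindchanges. Nothing is assumed about $\mathcal A$.

We prove (1) a minimax theorem for Borel relations, with Baire category in place of probability (Theorem 3.1), (2) that a Borel set which cannot be classified has a single category argument defeating all languages and oracles at once (Theorem 4.4), (3) Kummer's Cardinality Theorem for every level of the query hierarchy and of the Borel hierarchy (Theorem 5.5, Corollary 6.2), and (4) an exact criterion for which permutation-invariant kinds of partial information force every set to be classifiable with queries (Theorem 7.3). One step of the proof also gives the Cardinality Theorem for finite automata, conjectured by Tantau (Corollary 8.2).

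## 1 Introduction

Fix a function $g$ and let $\mathcal A=\{g\}$. For all but countably many $g$, no recursive machine classifies $\mathcal A$. Still, a recursive machine reading two functions can say something about how many of them are in $\mathcal A$. While they look alike it says "not exactly one". Once they differ it says "not both". Its last statement is true. So a computational barrier may vanish when we ask for less.

Now let $\mathcal A$ be the set of functions with finite support. A machine that reads $n$ functions cannot always rule out a count, whatever its oracle. By the Baire category theorem its last statement is constant on some basic open set of tuples, and such a set contains tuples of every count. So this informational barrier survives.

Gasarch, Pleszkoch, Stephan and Velauthapillai [6] measure informational barriers by letting a classifier ask first-order questions about the function. They allow any language and any oracle, and bound only the quantifier alternations and the mindchanges. We prove that *every* barrier of this kind survives. If a classifier can rule out one count for $n$ functions, then a classifier with the same bounds classifies $\mathcal A$.

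The argument for finite support meets two obstacles. First, a question can compare the $n$ functions with each other, and there are continuum many possible questions. So it is not clear which topology to use. Sections 3 and 4 show that a suitable category argument always exists when $\mathcal A$ is Borel. Second, $\mathcal A$ is an arbitrary set. Section 5 shows that information about counts forces it to be Borel. Section 6 treats teams, Section 7 shows which other information suffices, and Section 8 treats finite automata.

Kummer [10] proved that $A\subseteq\mathsf N$ is recursive if one can enumerate, for any $n$ numbers, at most $n$ values that include their count. This extended Beigel's Nonspeedup Theorem [3]; an older result of the same kind is Trakhtenbrot's [17]. Jockusch's semirecursive sets [8] mark the limit of such theorems. Amir, Beigel and Gasarch [2] showed that ruling out one membership pattern in polynomial time yields polynomial-size circuits, a finite relative of our Theorem 5.1. Tantau [15, 16] proved the case $n=2$ and other weak forms of Kummer's theorem for finite automata and for first-order definability, and left the full statement open.

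For the ordinary Borel levels, hard instances of a Borel set are supplied by theorems of Wadge and Hurewicz type [11]. These do not apply to the query classes, which need not be closed under continuous preimages [6, Theorem 4.4]. Our minimax theorem takes their place, in the role that Yao's principle [19] has in finite complexity. The closest result we know is Solecki's covering theorem for families of closed sets [13]. We borrow the counting of forcing names from Stern [14], category transforms from Vaught [18], Hausdorff's residues and alternating chains (see [1]), and the Erdős–Makkai argument [5] from stability theory [12].

## 2 Definitions and Notations

Let $\mathsf N=\{0,1,\dots\}$, let $\{0,1\}\subseteq\Sigma\subseteq\mathsf N$, and let $\mathcal F=\Sigma^\omega$. Throughout, $\mathcal A\subseteq\mathcal F$, $\overline{\mathcal A}$ is its complement, and $n\ge1$. A *cylinder* $[t]\subseteq\mathcal F^n$ is given by a finite consistent list $t$ of conditions $f_i(x)=y$. Its *size* is the number of conditions.

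We work in ZFC and use the following facts from [9].

- A nonmeager Borel set is comeager in some nonempty open set.
- A Borel subset of a product is nonmeager iff nonmeager many of its sections are nonmeager (Kuratowski–Ulam).
- A nonempty Borel set is a continuous image of $\mathsf N^\omega$.
- An analytic set with analytic complement is Borel (Suslin).

**Definition 2.1** A *classifier* receives a tuple $\bar f=(f_1,\dots,f_n)$. At each step it asks a yes/no question about $\bar f$ and may output a guess from a fixed finite set. Both are arbitrary functions of the earlier answers. A guess stands until it is replaced by a different one, which is a *mindchange*. The classifier *computes* $F$ if its guesses converge to $F(\bar f)$ for every $\bar f$. It *classifies* $\mathcal A$ if it computes $\chi_{\mathcal A}$.

Let $c\in\mathsf N\cup\{*\}$ bound the mindchanges, where $*$ means no bound. The classifiable sets form the class

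- $\mathrm{DE}_c[all]$, if the questions are cylinders;
- $\mathrm Q_a\mathrm{DE}_c[all]$, for $a\ge1$, if they are prenex sentences about $\bar f$ with at most $a$ quantifier blocks, using any relations and functions on $\mathsf N$;
- $\mathrm{QDE}_c[all]$, if they are such sentences with any number of blocks.

These are the classes of [6], where classifiers are Turing machines. Indeed, there are only countably many strings of answers, so the table of a classifier fits into an oracle or into a predicate of the language.

**Definition 2.2** The *pattern* of $\bar f$ is $p_{\mathcal A}(\bar f)=(\chi_{\mathcal A}(f_1),\dots,\chi_{\mathcal A}(f_n))$. The *count* $\#_{\mathcal A}(\bar f)$ is the number of ones in the pattern. Tuples may have repeated entries. A *pool* is a subset of $\{0,1\}^n$. A *maximal chain* is a pool $\{p^0,\dots,p^n\}$ with $0^n=p^0<p^1<\dots<p^n=1^n$ in the coordinatewise order.

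The next definition lets us treat all kinds of questions together.

**Definition 2.3** *Grades* $g$, and the classes $\mathcal O(g)$ of subsets of $\mathcal F^n$, are defined inductively.

(i) For $m\ge1$ the symbol $w_m$ is a grade. $\mathcal O(w_m)$ consists of the unions of cylinders of size at most $m$.

(ii) Every countable set $g$ of grades is a grade. A *$g$-cell* is a set $[t]\setminus(B_1\cup\dots\cup B_r)$, where $r\ge0$ and each $B_j$ is in $\mathcal O(g_j)$ for some $g_j\in g$. $\mathcal O(g)$ consists of the countable unions of $g$-cells.

A *query system* is a countable set $I$ of grades such that each member of $I$ which is a set is a subset of $I$. The questions of an *$I$-classifier* are the cylinders and the sets in $\mathcal O(g)$ for $g\in I$. The sets it can classify with at most $c$ mindchanges form $\mathrm C_c(I)$. We write $I^+$ for the query system $I\cup\{I\}$.

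From now on $I$ is a query system. The class $\mathcal O(I)$ is closed under finite intersections and countable unions. It contains each question and its complement. Hence it contains the set of inputs that produce a given finite string of answers.

**Lemma 2.4** *Each of $\mathrm{DE}_c[all]$, $\mathrm Q_a\mathrm{DE}_c[all]$ and $\mathrm{QDE}_c[all]$ is given by the $I$-classifiers for some $I$, for all $n$ and $c$. For each countable $\alpha\ge1$ there is a query system $J_\alpha$ with $\mathcal O(J_\alpha)=\mathbf\Sigma^0_\alpha$.*

**Proof:** For DE take $I=\emptyset$. Let $g_{1,m}=w_m$ and $g_{b+1,m}=\{g_{b,m}\}$. The class $\mathcal O(g_{b,m})$ is closed under countable unions and contains the complements of cylinders. So $\mathcal O(g_{b+1,m})$ consists of the countable unions of complements of sets in $\mathcal O(g_{b,m})$.

A quantifier-free sentence with at most $m$ occurrences of the $f_i$ is decided by reading at most $m$ values. So it and its negation define sets in $\mathcal O(w_m)$. By induction, a sentence with such a matrix and $b$ blocks, the first existential, defines a set in $\mathcal O(g_{b,m})$. Conversely, each set in this class is defined by a sentence

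$$\exists x_1\neg\cdots\exists x_{b-1}\neg\,\exists u_1\dots u_m\ S\big(\bar x,\bar u,(f_i(u_j))_{i,j}\big)$$

for a suitable relation $S$. So $\{g_{b,m}\mid b\le a,\ m\ge1\}$ serves for $\mathrm Q_a\mathrm{DE}$, and the set of all $g_{b,m}$ serves for QDE. Finally let $J_\alpha=\{J_\beta\mid 1\le\beta<\alpha\}$. ∎

Part (b) of the next lemma is Ben-David's argument [4].

**Lemma 2.5** *Let $F$ be a function on $\mathcal F^n$ with finite range.*

(a) *An $I$-classifier computes $F$ without mindchanges iff every $F^{-1}(v)$ is in $\mathcal O(I)$.*

(b) *The set on which an $I$-classifier converges to $v$ is in $\mathcal O(I^+)$. An $I$-classifier computes $F$ iff every $F^{-1}(v)$ is in $\mathcal O(I^+)$. In particular $\mathrm C_*(I)=\mathrm C_0(I^+)$.*

**Proof:** (a): The set where the first guess is $v$ is in $\mathcal O(I)$. Conversely, search the cells that make up the sets $F^{-1}(v)$ for one containing the input.

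(b): The set where the guess is $v$ at all steps from $j$ on has its complement in $\mathcal O(I)$, so it is an $I^+$-cell. Conversely, list the $I^+$-cells that make up the sets $F^{-1}(v)$. Their complements are in $\mathcal O(I)$, so a cell that does not contain the input is eventually refuted. Guess according to the first cell not yet refuted. ∎

**Definition 2.6** A *Borel family of grade $g$* over a Polish space $Z$ is a family $(B_z)_{z\in Z}$ of the form

$$B_z=\bigcup_{i:\ z\in Z_i}\Big([t_i]\setminus\big(B^{i,1}_z\cup\dots\cup B^{i,r_i}_z\big)\Big),$$

with countably many Borel sets $Z_i\subseteq Z$. If $g=w_m$, then $r_i=0$ and $t_i$ has size at most $m$. Otherwise each $B^{i,j}$ is a Borel family of a grade in $g$.

By induction, "$f\in B_z$" is a Borel relation. Also, $(B_{h(z)})$ is a Borel family of the same grade whenever $h$ is Borel.

**Lemma 2.7**

(a) *Some Borel family of grade $g$ lists all subsets of $\mathcal F$ in $\mathcal O(g)$.*

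(b) *Let $B\subseteq\mathcal F^n$ be in $\mathcal O(g)$. Its sections in one coordinate, indexed by the other coordinates, form a Borel family of grade $g$.*

(c) *If $(B_z)$ is a Borel family of grade $g$ and $U\subseteq Z$ is open, then $\mathcal O(g)$ contains*

$$B^U=\{f\mid \{z\in U\mid f\in B_z\}\text{ is nonmeager}\}.$$

**Proof:** Each part is by induction on $g$.

(a): List every permitted cylinder, together with every finite sequence of grades from $g$ if $g$ is a set, infinitely often. Give each entry its own parameters: a bit that switches it on, and a parameter of the universal family for each of its grades.

(b): A section of $[t]$ is a fixed cylinder of no larger size if the other coordinates satisfy $t$. Otherwise it is empty.

(c): We have $f\in B^U$ iff there are an $i$ and a nonempty basic open $V\subseteq U$ such that $Z_i$ is comeager in $V$ and $f\in[t_i]\setminus\bigcup_j(B^{i,j})^V$. This is a countable union of the required form. ∎

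## 3 A Minimax Theorem for Borel Relations

One player picks $x$ and the other picks $y$, hoping that $R(x,y)$ holds. In this section we show that one of them has a generic choice that works against all choices of the other. Forcing is used only in the proof.

**Theorem 3.1** *Let $X,Y$ be nonempty Borel subsets of Polish spaces, and let $R\subseteq X\times Y$ be Borel. Exactly one of the following holds.*

(1) *There is a continuous $h:\mathsf N^\omega\to Y$ such that $\{z\mid R(x,h(z))\}$ is nonmeager for every $x\in X$.*

(2) *There is a continuous $k:\mathsf N^\omega\to X$ such that $\{z\mid R(k(z),y)\}$ is meager for every $y\in Y$.*

**Proof:** By Kuratowski–Ulam they do not both hold. Pulling $R$ back along continuous surjections, we may assume $X=Y=\mathsf N^\omega$. Every Borel set is built from basic clopen sets (rectangles, in a product) by the operation $B=\overline{\bigcup_iB_i}$. Basic sets have rank $0$, and $B$ has rank $\sup_i(\operatorname{rank}B_i+1)$. Fix such a code for $\overline R$, of rank $\alpha$. In forcing extensions, Borel sets are interpreted by their codes.

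*Step 1: Names have only a set of types.* By a *name* we mean a partial order $P$ with a greatest element, together with a $P$-name for an element of $\mathsf N^\omega$. We write $\dot y$ for the element named by $P$ and $\dot x$ for the one named by $Q$. Let $P|p$ be the part of $P$ below $p$. Define

$$\operatorname{tp}_0(P)=\{\tau\mid P\Vdash\tau\preceq\dot y\},\qquad \operatorname{tp}_\beta(P)=\{(\gamma,\operatorname{tp}_\gamma(P|p))\mid\gamma<\beta,\ p\in P\}\quad(\beta>0).$$

We claim that if $B$ has rank $\beta$ and $\operatorname{tp}_\beta(P)=\operatorname{tp}_\beta(P')$, then for every name $Q$,

$$Q\times P\Vdash(\dot x,\dot y)\in B\iff Q\times P'\Vdash(\dot x,\dot y')\in B.$$

This is clear for rectangles. For $B=\overline{\bigcup_i B_i}$, the left side fails iff $Q|q\times P|p$ forces $B_i$ for some $i,q,p$. Some $P'|p'$ has the same type as $P|p$ at the rank of $B_i$. By induction the right side fails too. The converse is symmetric.

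By induction on $\beta$, all values of $\operatorname{tp}_\beta$ lie in one set. Choose a name for each value of $\operatorname{tp}_\alpha$ that occurs. Let $P^*$ be their disjoint sum, with a new greatest element. Then for every name $Q$,

$$Q\times P^*\Vdash\neg R(\dot x,\dot y)\quad\Longrightarrow\quad Q\times P\Vdash\neg R(\dot x,\dot y)\ \text{ for all names }P.\tag{$*$}$$

*Step 2: A countable name gives a continuous map.* Let $P$ be countable. Let $p_\emptyset$ be its greatest element. For $\sigma\in\mathsf N^{<\omega}$, let $p_{\sigma0},p_{\sigma1},\dots$ list all conditions below $p_\sigma$ that decide $\dot y(|\sigma|)$. Let $h(z)(j)$ be the value of $\dot y(j)$ decided by $p_{z(0)\dots z(j)}$. Then for every Borel $B$,

$$p_\sigma\Vdash\dot y\in B\iff h^{-1}(B)\text{ is comeager in }[\sigma].\tag{$**$}$$

Note that the $p_{\sigma i}$ are dense below $p_\sigma$. For basic $B$, either $p_\sigma$ forces $B$ and $h[\sigma]\subseteq B$, or some $p_{\sigma i}$ forces $\overline B$ and $h[\sigma i]\cap B=\emptyset$. For $B=\overline{\bigcup_iB_i}$, the left side says that no $p_\tau$ with $\tau\succeq\sigma$ forces any $B_i$. By induction this says that every $h^{-1}(B_i)$ is meager in $[\sigma]$, which is the right side.

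*Step 3: One alternative holds in a forcing extension.* Suppose first that $Q\times P^*\Vdash\neg R$ for some $Q$. Let $G$ be generic for a collapse $C$ that makes $Q$ countable. Every $y\in\mathsf N^\omega\cap V[G]$ has a $C$-name. By $(*)$ and the product lemma for forcing, $Q\Vdash\neg R(\dot x,y)$ holds in $V[G]$. Step 2, applied to $Q$ in $V[G]$, gives (2) there.

Suppose next that there is no such $Q$. Let $G$ be generic for a collapse $C$ that makes $P^*$ countable. If some $x\in V[G]$ satisfied $P^*\Vdash\neg R(x,\dot y)$, then a condition $d\in C$ would force this of a name for $x$. Then $Q=C|d$ would contradict our assumption. So Step 2, applied to $P^*$ in $V[G]$, gives (1) there.

*Step 4: Absoluteness.* The maps of Step 2 have the form $h_e(z)(j)=e(z(0),\dots,z(j))$ with $e:\mathsf N^{<\omega}\to\mathsf N$. The condition "$\{z\mid R(x,h_e(z))\}$ is nonmeager" is Borel in $(e,x)$. Its code comes from that of $R$ by the recursion used for $(**)$, which is absolute. Hence (1), stated for maps of this form, is $\Sigma^1_2$ in the code of $R$. The same holds for (2). By Shoenfield's theorem [7], a $\Sigma^1_2$ statement with parameters in $V$ that holds in a forcing extension holds in $V$. ∎

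## 4 Classification and Adversaries

In this section we show that category arguments account for every failure to classify a Borel set.

**Definition 4.1** An *adversary* is a Borel map $k$ from a nonempty Polish space to $\mathcal F^n$. It *lies in* a set if its range does. A set $B$ is *large for* $k$ if $k^{-1}(B)$ is nonmeager. We write $k\sqsubseteq k'$ if every set in $\mathcal O(I)$ that is large for $k$ is large for $k'$. Adversaries $k_0,k_1,\dots$ into $\mathcal F$ *alternate* if they lie in $\mathcal A$ and $\overline{\mathcal A}$ by turns, starting with either.

The next lemma handles questions that compare several functions.

**Lemma 4.2** *If $k_i\sqsubseteq k_i'$ are adversaries into $\mathcal F$ for $i=1,\dots,n$, then $k_1\times\dots\times k_n\sqsubseteq k_1'\times\dots\times k_n'$.*

**Proof:** It suffices to change one factor, say the first. Let $B\in\mathcal O(I)$, let $K:Z\to\mathcal F^{n-1}$ be the product of the other factors, and let $B_z=\{f\mid(f,K(z))\in B\}$. By Lemma 2.7, $B^Z\in\mathcal O(I)$. By Kuratowski–Ulam, $B$ is large for $k_1\times K$ iff $B^Z$ is large for $k_1$. The same holds for $k_1'$. ∎

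An *eliminator* for $\mathcal A$ is a classifier that converges, on every $\bar f\in\mathcal F^n$, to a pattern different from $p_{\mathcal A}(\bar f)$.

**Lemma 4.3** *Let $c\in\mathsf N$. If there are alternating adversaries $k_0\sqsubseteq\dots\sqsubseteq k_{c+1}$, then no $I$-classifier with at most $c$ mindchanges is an eliminator for $\mathcal A$, for any $n$.*

**Proof:** Fix an eliminator. Let $W_s\in\mathcal O(I)$ be the set of inputs on which its list of successive guesses begins with $s$. For $j=0,\dots,c+1$ we find a list $s_j$ of length $j+1$ and a product $K_j$ of $n$ adversaries from $k_0,\dots,k_j$, such that $W_{s_j}$ is large for $K_j$.

Let $K_0=k_0\times\dots\times k_0$. The eliminator guesses on every input, so some $s_0$ works.

Given $s_j$, let $p$ be its last entry. Keep each factor $k_i$ of $K_j$ or replace it by $k_{i+1}$, so that all tuples in the range of the new product $K_{j+1}$ have pattern $p$. By Lemma 4.2, $W_{s_j}$ is large for $K_{j+1}$. On these tuples the eliminator must give up the guess $p$. So $W_{s_jp'}$ is large for $K_{j+1}$ for some $p'\ne p$. Let $s_{j+1}=s_jp'$.

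At the end $W_{s_{c+1}}\neq\emptyset$, so some input causes $c+1$ mindchanges. ∎

**Theorem 4.4** *Let $\mathcal A$ be Borel and $c\in\mathsf N$.*

(a) *$\mathcal A\notin\mathrm C_c(I)$ iff there are alternating adversaries $k_0\sqsubseteq\dots\sqsubseteq k_{c+1}$.*

(b) *$\mathcal A\notin\mathrm C_*(I)$ iff there are adversaries $k$ in $\mathcal A$ and $k'$ in $\overline{\mathcal A}$ with $k\sqsubseteq k'\sqsubseteq k$.*

**Proof:** We prove the two "only if" directions together. Let $T=\mathsf N^{\le c+1}$ for (a) and $T=\mathsf N^{<\omega}$ for (b). Let $X$ be the set of labelings $(f_\tau)_{\tau\in T}$ in which $f_\tau$ and each child $f_{\tau i}$ are on opposite sides of $\mathcal A$. This set is Borel. It is nonempty, since an unclassifiable set is neither $\emptyset$ nor $\mathcal F$.

Let $(U_y)_{y\in Y}$ be a Borel family listing $\mathcal O(I)$. Say that a set *cuts* a labeling if it contains $f_\tau$ but no $f_{\tau i}$, for some inner node $\tau$. Apply Theorem 3.1 to the relation "$U_y$ cuts $x$".

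*Alternative (1) is impossible.* Suppose it holds via $h$. Let $B_z=U_{h(z)}$ and $V_\sigma=B^{[\sigma]}\in\mathcal O(I)$. For each labeling in $X$ there are $\tau$ and $\sigma$ such that $B_z$ cuts it at $\tau$ for comeager many $z\in[\sigma]$. Then $V_\sigma$ cuts it at $\tau$. So the countably many sets $V_\sigma$ suffice to cut all of $X$.

List the questions that occur in the cells of the $V_\sigma$. Give $\mathcal F$ the topology generated by these questions and their complements, so that each $V_\sigma$ is open. In this topology define

$$C_0=\mathcal F,\qquad C_{\xi+1}=\operatorname{cl}(C_\xi\cap\mathcal A)\cap\operatorname{cl}(C_\xi\setminus\mathcal A),$$

and take intersections at limit ordinals. Let $C_\infty$ be the final value.

Each $f\in C_{\xi+1}$ is the limit of a sequence in $C_\xi$ on the other side of $\mathcal A$. If $C_{c+1}\ne\emptyset$ in case (a), or $C_\infty\neq\emptyset$ in case (b), we can therefore build a labeling in $X$ in which the children of each inner node converge to it. No open set cuts this labeling. Hence $C_{c+1}=\emptyset$ in case (a), and $C_\infty=\emptyset$ in case (b).

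Now a classifier asks the listed questions in order. Let $O$ be the set of functions that fit the answers so far. If some $O\cap C_\xi$ is nonempty and lies on one side of $\mathcal A$, the classifier guesses that side. In this case $O\cap C_{\xi+1}=\emptyset$. So $\xi$ is unique, it never increases later, and it decreases at each mindchange. In case (a) we have $\xi\le c$, so there are at most $c$ mindchanges.

Every input $f$ lies in some $C_\xi\setminus C_{\xi+1}$. Then $O\cap C_\xi$ eventually lies on the side of $f$, so the last guess is correct. This contradicts the assumption that $\mathcal A$ is not classifiable.

*Alternative (2) gives the adversaries.* We have a map $z\mapsto(f_\tau(z))_{\tau\in T}$ such that each set in $\mathcal O(I)$ cuts the labeling only for meager many $z$. Restrict $z$ to a dense $G_\delta$ subset $Z$ of a nonempty open set, chosen so that the side of the root is constant on $Z$. Meager sets have meager traces on $Z$. Define $k_j$ on $\mathsf N^j\times Z$ by $k_j(\tau,z)=f_\tau(z)$. These adversaries alternate.

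Let $B\in\mathcal O(I)$ be large for $k_j$, where level $j$ consists of inner nodes. Then $f_\tau(z)\in B$ for some $\tau$ and nonmeager many $z$. For all but meager many of these $z$, some child $f_{\tau i}(z)$ is in $B$. One $i$ works nonmeager often, so $k_j\sqsubseteq k_{j+1}$. This proves the direction for (a). For (b), take the disjoint sum of the even $k_j$ and the disjoint sum of the odd $k_j$.

We turn to the "if" directions. For (a), use Lemma 4.3 with $n=1$.

For (b), suppose $M$ classifies $\mathcal A$. Take all cylinders and all questions of $M$. Add the sets from which these questions are built in Definition 2.3, and so on downward. This gives countably many questions. With their complements they generate a Polish topology. This follows by induction on grades, since each question is open once the sets below it are clopen. Here we use that making a closed set open preserves being Polish, as does taking the join of countably many Polish refinements [9, 13.2 and 13.3].

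This topology has a countable base in $\mathcal O(I)$. Let $N$ be the union of the basic sets that are not large for $k$, equivalently not large for $k'$. Then $N$ is large for neither, so $C=\mathcal F\setminus N$ is closed and nonempty. For each $j$ and $v$, the set where $M$ guesses $v$ from step $j$ on is closed. By the Baire category theorem, the limit of $M$ is constant on some nonempty $O\cap C$ with $O$ basic. But $O$ is large for both adversaries, and hence so is $O\cap C$. Thus $O\cap C$ meets both $\mathcal A$ and $\overline{\mathcal A}$, a contradiction. ∎

## 5 Classification with Partial Information

For a Borel set, ruling out even one of the $2^n$ patterns is as hard as classifying.

**Theorem 5.1** *Let $\mathcal A$ be Borel and $c\in\mathsf N\cup\{*\}$. If an $I$-classifier with at most $c$ mindchanges is an eliminator for $\mathcal A$, then $\mathcal A\in\mathrm C_c(I)$.*

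**Proof:** For $c\in\mathsf N$, combine Theorem 4.4(a) with Lemma 4.3. For $c=*$, Lemma 2.5 gives an eliminator for $I^+$ without mindchanges. So $\mathcal A\in\mathrm C_0(I^+)=\mathrm C_*(I)$. ∎

We now show that information about counts makes the Borel assumption unnecessary.

**Definition 5.2** A *constraint system* on a set $X$ consists of relations $E_p\subseteq X^n$ for $p\in\{0,1\}^n$. A set $B\subseteq X$ is *consistent* if $\bar x\in E_{p_B(\bar x)}$ for every tuple $\bar x$ of distinct elements. The system is *chain-free* if, for every such tuple, $\{p\mid\bar x\in E_p\}$ contains no maximal chain. A consistent set is *isolated* if, for some finite $F\subseteq X$, no other consistent set agrees with it on $F$.

**Lemma 5.3** *In a chain-free system, every consistent set is a finite Boolean combination of isolated consistent sets.*

**Proof:** Let $\mathcal H$ be the family of consistent sets. It is a closed subset of the compact space $2^X$.

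*Claim:* Let $X_0\subseteq X$ and $\mathcal G\subseteq\mathcal H$. Suppose $A$ agrees on each finite subset of $X_0$ with a member of $\mathcal G$. Then $A$ agrees on $X_0$ with a finite Boolean combination of members of $\mathcal G$.

Suppose not. For $j=0,1,\dots$ choose $B_j\in\mathcal G$ that agrees with $A$ on all $x_i,y_i$ with $i<j$. Then choose $x_j\in X_0\cap A$ and $y_j\in X_0\setminus A$ that none of $B_0,\dots,B_j$ separates. They exist because $A$ is not a Boolean combination of these sets on $X_0$.

For $i<j$ we have $x_i\in B_j$ and $y_i\notin B_j$. For $i>j$ we have $x_i\in B_j\Leftrightarrow y_i\in B_j$. By Ramsey's theorem we may pass to a subsequence on which this last truth value is constant. If it is false, then $x_i\in B_j\Leftrightarrow i<j$ for $i\neq j$. If it is true, then $y_i\in B_j\Leftrightarrow i>j$ for $i\ne j$. So the patterns of $B_0,B_2,\dots,B_{2n}$ form a maximal chain on $(x_1,x_3,\dots,x_{2n-1})$ or on $(y_1,y_3,\dots,y_{2n-1})$. The entries of that tuple are necessarily distinct. This contradicts chain-freeness and proves the claim.

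By the claim, it remains to show that the isolated sets are dense in $\mathcal H$. Suppose a finite assignment $s$ is extended by a consistent set but by no isolated one. Then each finite extension of $s$ realized in $\mathcal H$ has two incompatible finite extensions realized in $\mathcal H$. Iterating gives a binary tree of assignments, whose domains lie in a countable set $X_0$. By compactness each branch is realized, so $\mathcal H$ has uncountably many traces on $X_0$.

But some countable $\mathcal G\subseteq\mathcal H$ realizes all finite assignments on $X_0$ that $\mathcal H$ realizes. By the claim there are only countably many traces, a contradiction. ∎

**Theorem 5.4** *If a chain-free system on $\mathcal F$ has Borel relations $E_p$, then every consistent set is Borel.*

**Proof:** By Lemma 5.3 it suffices to treat a set $B$ isolated by a finite assignment $s$. By compactness, $f\in B$ iff the following holds.

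> There is a finite $F\supseteq\operatorname{dom}(s)\cup\{f\}$ such that $f$ belongs to every subset of $F$ that agrees with $s$ and is consistent on the tuples from $F$.

For each size of $F$ this is a projection of a Borel condition. So $B$ is analytic. The same argument applies to $\overline B$, and Suslin's theorem shows that $B$ is Borel. ∎

**Theorem 5.5 (Cardinality Theorem)** *Let $\mathcal A\subseteq\mathcal F$ be arbitrary, $n\geq1$ and $c\in\mathsf N\cup\{*\}$. The following are equivalent.*

(a) *$\mathcal A\in\mathrm C_c(I)$.*

(b) *Some $I$-classifier with at most $c$ mindchanges converges, on every $\bar f\in\mathcal F^n$, to a number in $\{0,\dots,n\}$ other than $\#_{\mathcal A}(\bar f)$.*

(c) *Some $I$-classifier with at most $c$ mindchanges converges, on every $\bar f\in\mathcal F^n$, to a pool that contains $p_{\mathcal A}(\bar f)$ but no maximal chain.*

*In particular this holds for $\mathrm{DE}_c[all]$, for every $\mathrm Q_a\mathrm{DE}_c[all]$, and for $\mathrm{QDE}_c[all]$.*

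**Proof:** (a) ⇒ (b): Classify $f_1$. Output $0$ while the guess is $f_1\in\mathcal A$, and output $n$ while it is $f_1\notin\mathcal A$.

(b) ⇒ (c): Replace the guess $j$ by the pool of all patterns that do not have exactly $j$ ones.

(c) ⇒ (a): Let $E_p$ be the set of tuples whose final pool contains $p$. This is a chain-free Borel system and $\mathcal A$ is consistent. So $\mathcal A$ is Borel by Theorem 5.4. Replace each guessed pool by a fixed pattern outside it, ignoring guesses of the full pool. This gives an eliminator with at most $c$ mindchanges, and Theorem 5.1 applies. ∎

Part (c) also gives the analogues of the theorems of Beigel and Trakhtenbrot. A pool with at most $n$ patterns contains no maximal chain. Neither does the pool of patterns that agree with a given one in more than $n/2$ places, since it cannot contain both $0^n$ and $1^n$.

**Note 5.6** The classifier in (a) may need a stronger oracle than the one in (b). The singletons in the introduction show that this cannot be avoided.

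## 6 Counting with Teams

Kummer's theorem only asks for an enumeration of possible counts, which need never reveal the missing one. In this section we prove that stronger form.

**Theorem 6.1** *Let $\mathcal A$ be arbitrary, and let $E_0,\dots,E_n\subseteq\mathcal F^n$ be in $\mathcal O(I)$. Suppose that $\bar f\in E_{\#_{\mathcal A}(\bar f)}$ for every $\bar f$, and that $E_0\cap\dots\cap E_n=\emptyset$. Then $\mathcal A\in\mathrm C_0(I)$.*

**Proof:** Assign $E_j$ to each pattern with $j$ ones. This system is chain-free, so $\mathcal A$ is Borel by Theorem 5.4. If $\mathcal A\notin\mathrm C_0(I)$, then Theorem 4.4 gives alternating $k_0\sqsubseteq k_1$. By symmetry assume that $k_0$ lies in $\overline{\mathcal A}$.

Let $K_j$ be the product of $j$ copies of $k_1$ and $n-j$ copies of $k_0$. Then $K_j$ lies in $E_j$, and $K_j\sqsubseteq K_{j+1}$ by Lemma 4.2. By induction, $E_0\cap\dots\cap E_j$ is large for $K_j$. For $j=n$ this is a contradiction. ∎

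Taking $I=J_\alpha$ gives the result for the Borel hierarchy.

**Corollary 6.2** *Let $1\le\alpha<\omega_1$ and let $\mathcal A$ be arbitrary. Suppose there are $\mathbf\Sigma^0_\alpha$ sets $E_0,\dots,E_n\subseteq\mathcal F^n$ with empty intersection such that $E_j$ contains all tuples of count $j$. Then $\mathcal A$ is $\mathbf\Delta^0_\alpha$.*

A team of $n+1$ classifiers can count $n$ functions for any $\mathcal A$, by dividing the possible answers among its members. Saving one member already takes a classifier for $\mathcal A$.

**Corollary 6.3** *Let $c\in\{0,*\}$. Suppose there are $n$ $I$-classifiers with at most $c$ mindchanges such that, on each $\bar f\in\mathcal F^n$, at least one converges to $\#_{\mathcal A}(\bar f)$. The others need not converge. Then $\mathcal A\in\mathrm C_c(I)$.*

**Proof:** Let $E_j$ be the set where some member converges to $j$. No tuple is in all $n+1$ of these sets. They are in $\mathcal O(I)$ if $c=0$, and in $\mathcal O(I^+)$ if $c=*$. Apply Theorem 6.1 and Lemma 2.5. ∎

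## 7 Information That Does Not Suffice

The Borel assumption in Theorem 5.1 can be dropped for classifiers that only read values. It is needed as soon as existential questions are allowed.

**Theorem 7.1**

(a) *For $I=\emptyset$, Theorem 5.1 holds for arbitrary $\mathcal A$.*

(b) *Some non-Borel set has an eliminator for $n=2$ with existential questions and one mindchange.*

**Proof:** (a): Form the sets $C_\xi$ from the proof of Theorem 4.4 in the usual topology. If $C_\infty=\emptyset$, the classifier given there classifies $\mathcal A$. Then $\mathcal A$ is Borel and Theorem 5.1 applies. Otherwise $\mathcal A$ and $\overline{\mathcal A}$ are both dense in $C_\infty$. By the Baire category theorem the limit of the eliminator is constant on a nonempty open box in $C_\infty^n$. That box contains tuples of every pattern, a contradiction.

(b): The $i$-th *column* of $f$ is $x\mapsto f(1+\langle i,x\rangle)$. Let $g_0$ be the zero function. For $0<\xi<\omega_1$ choose $g_\xi$ with $g_\xi(0)=1$ whose columns are exactly the $g_\eta$ with $\eta<\xi$. By induction the $g_\xi$ are distinct. Let $\mathcal A=\{g_\xi\mid\xi<\omega_1\}$. It is closed under taking columns, and of any two distinct members one is a column of the other.

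The eliminator asks whether $f_1\neq f_2$. If not, it outputs $10$. Otherwise it guesses $11$ and compares each function with the columns of the other, one existential question at a time. On first finding that $f_1$ is a column of $f_2$, or the reverse, it changes to $01$ or $10$ respectively.

If $\mathcal A$ were Borel, it would contain a Cantor set $C$. Then $C^2$ would be covered by the diagonal, the column relation and its converse. All three are meager in $C^2$ by Kuratowski–Ulam, a contradiction. ∎

The next example plays the part of the semirecursive sets.

**Theorem 7.2** *There are a non-Borel set $\mathcal A$ and a first-order question over $[+,\times]$ about two functions whose answer selects one of them. If either function is in $\mathcal A$, then the selected one is.*

**Proof:** Let $f$ code, in a fixed arithmetical way, a sequence of reals $r_i\in2^\omega$ and a binary relation on $\mathsf N$. Call $f$ *proper* if the $r_i$ are distinct and the relation is a linear order. Then $f$ describes a linear order $L_f$ on the set $\{r_i\mid i\in\mathsf N\}$. For other $f$ let $L_f$ be empty.

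Two linear orders $L,L'$ on sets of reals have a largest common initial segment $J$. Let $\nu(L,L')$ be the $L$-least element of $L\setminus J$, or $-\infty$ if there is none. Compare these values lexicographically, with $-\infty$ least. Fix a well-order $S$ of type $\omega_1$ on a set of reals not containing $1^\omega$. Let

$$\mathcal A=\{f\mid\nu(L_f,S)<\nu(S,L_f)\}.$$

Here $\nu(S,L_f)$ is always a real and differs from $\nu(L_f,S)$.

Select $f$ if $\nu(L_f,L_g)<\nu(L_g,L_f)$, and select $g$ otherwise. This condition is arithmetical in $f$ and $g$. It suffices to show that it holds whenever $f\in\mathcal A$ and $g\notin\mathcal A$.

Each of $L_f,L_g$ has a largest common initial segment with $S$. Let $J$ be the shorter one, and let $s$ follow $J$ in $S$. The next value after $J$ is at most $s$ in $L_f$ and at least $s$ in $L_g$. At least one of these inequalities is strict. So $J$ is the largest common initial segment of $L_f$ and $L_g$, and the condition holds.

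Suppose $\mathcal A$ is Borel. Let $P$ be the set of proper $f$ such that $L_f$ has two extensions by a new greatest element, one coded in $\mathcal A$ and one coded outside $\mathcal A$. Then $P$ is analytic.

If $f$ is proper and $L_f$ is an initial segment of $S$, followed by $s$, then appending $s$ and appending a new real above $s$ show that $f\in P$. If $L_f$ is not an initial segment of $S$, appending an element does not change membership in $\mathcal A$, so $f\notin P$. Thus $P$ is an analytic set of well-orders whose lengths are unbounded in $\omega_1$. This contradicts the boundedness theorem [9, 31.2]. ∎

**Theorem 7.3** *Let $\mathcal D$ be a family of pools in $\{0,1\}^n$, closed under permutations of the coordinates. Call $\mathcal A$ $\mathcal D$-approximable if a classifier with first-order questions converges, on every $\bar f$, to a pool in $\mathcal D$ containing $p_{\mathcal A}(\bar f)$. Then every $\mathcal D$-approximable set is in $\mathrm{QDE}_*[all]$ iff no pool in $\mathcal D$ contains a maximal chain.*

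**Proof:** The "if" direction is Theorem 5.5. Suppose some pool in $\mathcal D$ contains a maximal chain. By symmetry, every maximal chain is contained in a pool of $\mathcal D$.

Take $\mathcal A$ from Theorem 7.2. Given $\bar f$, draw an arrow from the selected member of each pair to the other member. This tournament has a Hamiltonian path. Along it, the members of $\mathcal A$ come first. So finitely many questions determine a maximal chain containing $p_{\mathcal A}(\bar f)$. Hence $\mathcal A$ is $\mathcal D$-approximable. It is not Borel, so it is not in $\mathrm{QDE}_*[all]$. ∎

## 8 Counting with Finite Automata

Lemma 5.3 uses no topology on $X$. Replacing Suslin's theorem by saturation gives a version of Theorem 5.4 for any first-order structure.

**Theorem 8.1** *Suppose the relations of a chain-free system are first-order definable in a structure $M$. Then every consistent set $A$ is definable in $M$ with parameters.*

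**Proof:** We may assume that the $E_p$ are the only relations of $M$. Let $(M^*,A^*)$ be an $\omega$-saturated elementary extension of $(M,A)$. Chain-freeness and consistency are first-order properties, so they hold there.

Let $B\subseteq M^*$ be isolated by $s$. The proof of Theorem 5.4 writes both $B$ and its complement as countable unions of sets definable in $M^*$ over $\operatorname{dom}(s)$. By saturation, finitely many of these sets cover $M^*$. So $B$ is definable.

By Lemma 5.3, $A^*$ is defined in $M^*$ by some formula $\theta(x,\bar b)$. The sentence $\exists\bar b\,\forall x\,[A(x)\Leftrightarrow\theta(x,\bar b)]$ then holds in $(M,A)$. ∎

**Corollary 8.2** *Let $A$ be a set of finite words. Suppose a finite automaton, reading any $n$ distinct words synchronously, outputs at most $n$ numbers, one of which is the number of those words in $A$. Then $A$ is regular.*

**Proof:** Let $E_p$ be the set of tuples on which the output includes the number of ones in $p$. These relations are regular and form a chain-free system for which $A$ is consistent. By Theorem 8.1, $A$ is first-order definable from them and finitely many words. Synchronous regular relations are closed under first-order definitions. ∎
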